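# Exact Decompilation of Arbitrary Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-product network answers probabilistic queries quickly, but it does not show which variables depend on which. Exact decompilation into a Bayesian network is known for the output of one compiler, at exponential worst-case cost. We give an algorithm that accepts any complete and decomposable sum-product network, with any variable ordering, and returns a minimal I-map without latent variables. It runs in randomized time polynomial in the input size and in a matrix rank of the conditional distributions. Given a topological ordering, it recovers positive Bayesian networks with tabular, decision-tree or noisy-OR conditionals in time polynomial in the sizes of the two networks, whatever the in-degree. Hardness results account for the roles of the rank, the ordering and the randomness.

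## 1 Introduction

Probabilistic models are used both to compute and to explain. Bayesian networks (BNs) serve the second purpose well, because their edges display the dependencies among the variables [18]. Sum-product networks (SPNs) serve the first, because they evaluate any marginal in a single pass [9, 20]. *Decompilation* aims to offer both, by extracting a BN from a given SPN.

Most decompilation methods explain sum nodes through latent variables. Papantonis and Belle [17] showed that the resulting BNs make all interventions on observed variables trivial. They then gave an algorithm that recovers the original BN from an SPN compiled by variable elimination in reverse topological order (VErto). Their algorithm needs each sum node to represent a variable, with the variables arranged consistently along all paths, and its worst-case cost is exponential. They suggest enforcing these structural conditions during training, so that learned SPNs can be decompiled too.

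We show that exact decompilation needs neither condition. Our main result, Theorem 2, improves on [17, Theorem 2] in three ways.

- It applies to **every** complete and decomposable SPN and to **every** variable ordering. It finds a minimal I-map without assuming selectivity, positivity, faithfulness or generic parameters.
- Its cost is polynomial in the size of the SPN and in a parameter that we call the *conditional rank*. In the setting of [17], this yields a deterministic polynomial-time algorithm.
- For positive distributions, the conditional rank is bounded by the size of standard *compact* representations of the conditionals. We can therefore recover BNs of unbounded in-degree, whose tables and VErto compilations are exponentially large.

We first establish what no efficient method can be expected to do (Theorem 1), and then develop the algorithm.

All variables are Boolean. Bold capitals are sets of variables, bold lowercase letters are assignments, and $[\cdot]$ is 1 or 0 according to the truth of its argument. A function applied to a larger assignment reads only its own variables. The proofs are in the supplementary material that follows the references.

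## 2 Background

### 2.1 SPNs

An SPN is a rooted directed acyclic graph whose leaves are indicators $\mathbb 1_{X=b}$ and whose inner nodes compute products or weighted sums. The *scope* of a node is the set of variables below it. We always require *completeness* (the children of a sum have equal scopes) and *decomposability* (the children of a product have disjoint scopes). Products have two children, with wider products bracketed beforehand. Weights are rational, and $|\mathcal S|$ is the bit length of the SPN $\mathcal S$.

An input SPN has non-negative weights and is not identically zero, so it defines a distribution $p$ after normalization. Our auxiliary SPNs may have negative weights, and we call them *signed*. An SPN is *structured* if product nodes with the same scope divide it in the same way. We do not assume this of the input.

VErto [9] compiles a BN with conditional probability distributions (CPDs) $\theta_j$ by eliminating its variables from last to first in a topological ordering. Eliminating $X_j$ creates a factor $\tau_j$ over some earlier variables, including the parents of $X_j$. Its entries are

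$$\tau_j(\mathbf c)=\sum_{b}\theta_j(b\mid \mathbf c)\,\mathbb 1_{X_j=b}\prod_k\tau_k(\mathbf c,b),\tag{1}$$

where $k$ ranges over the factors whose last argument is $X_j$. Each entry is a sum node that *represents* $X_j$, and the root multiplies the factors with no arguments. Placing these $X_k$ directly below $X_j$ gives the *elimination forest*. The arguments of $\tau_j$ are ancestors of $X_j$ in this forest.

### 2.2 Minimal I-maps

Fix an ordering $X_1,\dots,X_n$ and let $\mathbf V_i=\{X_1,\dots,X_i\}$. A set $\mathbf P\subseteq\mathbf V_{i-1}$ is *sufficient* for $X_i$ if

$$p(X_i=1\mid\mathbf x)=p(X_i=1\mid\mathbf x')$$

for all positive-probability assignments $\mathbf x,\mathbf x'$ to $\mathbf V_{i-1}$ that agree on $\mathbf P$. Supersets of sufficient sets are sufficient.

A graph consistent with the ordering is an *I-map* of $p$ exactly when all its parent sets are sufficient [18]. It is a *minimal* I-map when no edge can be deleted without losing this property. If every assignment to $\mathbf V_{i-1}$ has positive probability, then the minimal sufficient set is unique. It consists of the variables on which $p(X_i=1\mid\cdot)$ depends.

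A BN is *non-redundant* if each CPD depends on each of its parents. Any claim of exact recovery, including that of [17], needs this proviso. For instance, adding an edge $X_1\to X_2$ with two equal table rows to $X_1\to X_3\leftarrow X_2$ leaves the compiled SPN unchanged. A distribution is *faithful* to an I-map if all its conditional independencies are d-separations of that graph.

## 3 Related work

Zhao et al. [27] attach a latent variable to every sum node, and Peharz et al. [19] also record the hierarchy among these variables. Butz et al. [7] use fewer latent variables and recover the moral closure of a BN compiled by VErto. Zhang et al. [25] convert structured SPNs into latent trees, while Karanam et al. [14] extract context-specific independencies with approximate contexts. The closest work is [17], from which we take the plan of discarding the predecessors that do not affect a variable's conditional distribution. There, this conditional is stored in the weights. In a general SPN it is only a quotient of two circuits.

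One could instead use the SPN as an oracle for structure learning. Mokhtarian et al. [16] need no ordering, but they assume faithfulness and use a number of independence tests exponential in the in-degree. On an SPN, even one such test is intractable (Theorem 1(a)). Barik and Honorio [3] handle faithful BNs whose CPDs are sums of functions of few variables, under a further assumption that distinguishes the sinks. Their use of the word "rank" differs from ours.

Our method builds on two established tools. The first is learning from counterexamples by enlarging invertible submatrices. It descends from Angluin [1], was developed for weighted word and tree automata in [4, 12, 15], and has a counterpart in tensor cross approximation [2]. The second is equivalence testing by evaluation at random points [5, 10].

These tools do not combine directly. To compare a hypothesis $H$ with a quotient $f/g$, one must multiply $H$ by $g$, and circuit multiplication is hard in general [24]. The algorithms of [24, 25] require a structural relation between the two factors. Our contribution is to learn a hypothesis that is compatible with all the decompositions in $g$ at once, and to certify this compatibility by local tests whose failures also advance the learning.

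## 4 Graphical Representations of Arbitrary SPNs

### 4.1 Computational Limits of Decompilation

Without the structure provided by VErto, a cost polynomial in the SPN alone is out of reach. This remains true for some BNs with very short descriptions.

**Theorem 1** *The following hold for SPNs with positive distributions.*

*(a) Given an SPN and an ordering, deciding whether a specified edge is in the minimal I-map is NP-complete.*

*(b) Unless NP = RP, this problem has no randomized polynomial-time algorithm, even if each CPD of the minimal I-map is promised to have a constant-width ordered decision diagram, in an order of its own.*

*(c) Suppose that no ordering is given, but the distribution is promised to come from, and be faithful to, a BN $\mathcal B$ with decision-tree CPDs. Unless NP = RP, no randomized algorithm finds the adjacencies of $\mathcal B$ in time polynomial in the sizes of the SPN and of $\mathcal B$.*

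*(d) Suppose that a deterministic algorithm finds the minimal I-map for a given ordering, and takes polynomial time whenever the distribution is uniform. Then one can decide in deterministic polynomial time whether a signed SPN is identically zero.*

Part (c) complements the hardness result of [8], which uses distributions with hidden variables. The problem in (d) is identity testing for syntactically set-multilinear circuits, for which we know of no deterministic polynomial-time algorithm. Accordingly, our algorithm receives an ordering, uses randomness, and has a cost that depends on the complexity of the conditionals.

### 4.2 A Rank-Based Decompilation Approach

For an assignment $\mathbf x$ to $\mathbf V_{i-1}$, define

$$q_i(\mathbf x,y)=\begin{cases}p(X_i=y\mid\mathbf x)&\text{if }p(\mathbf x)>0,\\0&\text{otherwise.}\end{cases}$$

Any set $\mathbf A\subseteq\mathbf V_i$ turns $q_i$ into a matrix, with a row for each assignment to $\mathbf A$ and a column for each assignment to $\mathbf V_i\setminus\mathbf A$.

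**Definition 4.1** *Let $\rho_i$ be the largest rank of this matrix over the sets $\mathbf A=Scope(v)\cap\mathbf V_i$, where $v$ is a node of $\mathcal S$. The conditional rank of $\mathcal S$ under the ordering is $\rho=\max_i\rho_i$.*

The algorithm does not need to know $\rho$. Its basic subroutine is the following standard test [5, 10, 21, 24].

**Proposition 4.1** *Given a signed SPN $F$ and $\eta\in(0,1)$, a procedure ZeroTest runs in time polynomial in $|F|$ and $\log(1/\eta)$. It either returns a Boolean assignment on which $F\ne0$, called a witness, or reports "zero". If $F\not\equiv0$, it reports "zero" with probability at most $\eta$. For structured $F$, it can be made deterministic and error-free.*

**The quotient.** Fix $i$, and write $\mathbf U=\mathbf V_i$ and $q=q_i$. Set all indicators of later variables to 1. A product with one constant child then becomes a sum with one child, and we obtain an SPN $f$ over $\mathbf U$. Let $g$ be $f$ with each indicator of $X_i$ replaced by $\mathbb 1_{X_i=0}+\mathbb 1_{X_i=1}$. Then $g(\mathbf x,y)=f(\mathbf x,0)+f(\mathbf x,1)$, so

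$$f=g\,q,$$

and we can evaluate $q$ at any assignment.

Call the scopes of $g$ *regions*. Each is of the form $Scope(v)\cap\mathbf U$ for a node $v$ of $\mathcal S$. A pair $(\mathbf B,\mathbf C)$ is a *split* of $\mathbf B\cup\mathbf C$ if these are the scopes of the children of a product node of $g$. Every region with more than one variable has a split, and it may have many.

**Tables.** For each region $\mathbf A$ we keep a list $Row_{\mathbf A}$ of assignments to $\mathbf A$, and an equally long list $Col_{\mathbf A}$ of assignments to $\mathbf U\setminus\mathbf A$. The *table* $M_{\mathbf A}=q(Row_{\mathbf A},Col_{\mathbf A})$ is always invertible, so it has at most $\rho_i$ rows. Initially, all tables are $1\times1$ and come from one assignment $\mathbf z^*$ with $f(\mathbf z^*)>0$.

Define the row vector

$$\varphi_{\mathbf A}(\mathbf a)=q(\mathbf a,Col_{\mathbf A})\,M_{\mathbf A}^{-1},$$

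whose coordinates are indexed by $Row_{\mathbf A}$. The table of $\mathbf U$ never changes, so $\varphi_{\mathbf U}=q/q(\mathbf z^*)$. For each split, define the bilinear map

$$\mu_{\mathbf B,\mathbf C}(\alpha,\beta)=\sum_{\mathbf r\in Row_{\mathbf B}}\ \sum_{\mathbf s\in Row_{\mathbf C}}\alpha_{\mathbf r}\,\beta_{\mathbf s}\,\varphi_{\mathbf B\cup\mathbf C}(\mathbf r,\mathbf s).$$

An assignment $\mathbf z$ to $\mathbf U$ is *regular* if every split satisfies

$$\varphi_{\mathbf B\cup\mathbf C}(\mathbf z)=\mu_{\mathbf B,\mathbf C}\big(\varphi_{\mathbf B}(\mathbf z),\varphi_{\mathbf C}(\mathbf z)\big).\tag{2}$$

**Proposition 4.2** *Given an irregular assignment, one can add a row and a column to some table, keeping it invertible, in time polynomial in $|\mathcal S|$ and $\rho_i$.*

**The hypothesis and its certificate.** Choose one split for each region with more than one variable. Put $h_{\mathbf A}=\varphi_{\mathbf A}$ if $\mathbf A$ is a singleton. Otherwise put $h_{\mathbf A}=\mu_{\mathbf B,\mathbf C}(h_{\mathbf B},h_{\mathbf C})$, where $(\mathbf B,\mathbf C)$ is the chosen split. Our hypothesis for $q$ is

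$$H=q(\mathbf z^*)\,h_{\mathbf U}.$$

To multiply $H$ by $g$, attach a vector-valued function $L_v$ to every node of $g$:

- If $v$ is the leaf $\mathbb 1_{X=b}$, then $L_v=\varphi_{\{X\}}(b)\,\mathbb 1_{X=b}$.
- If $v$ is a sum with children $u$ and weights $w_u$, then $L_v=\sum_u w_uL_u$.
- If $v$ is a product of $u$ and $u'$, with split $(\mathbf B,\mathbf C)$, then $L_v=\mu_{\mathbf B,\mathbf C}(L_u,L_{u'})$.

Each coordinate of $h_{\mathbf A}$ and of $L_v$ is a signed SPN. ZeroTest can therefore check the following identities, one coordinate at a time:

$$h_{\mathbf B\cup\mathbf C}-\mu_{\mathbf B,\mathbf C}(h_{\mathbf B},h_{\mathbf C})\equiv0\quad\text{for every split},\tag{T1}$$

$$q(\mathbf z^*)\,L_{root}-f\equiv0.\tag{T2}$$

Identity (T1) says that the choice of splits does not matter. It ensures that the exponentially many induced trees of $g$ are all multiplied by the same function.

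**Proposition 4.3** *(a) At a regular assignment, (T1) and (T2) hold and $H=q$. (b) If (T1) and (T2) hold identically, then $H(\mathbf x,y)=q(\mathbf x,y)$ whenever $p(\mathbf x)>0$.*

Thus the tests either certify $H$ or supply an irregular assignment, which enlarges a table.

**Finding the parents.** For $\mathbf P\subseteq\mathbf V_{i-1}$, consider the following function of two copies of $\mathbf V_{i-1}$:

$$K_{\mathbf P}(\mathbf x,\mathbf x')=[\mathbf x,\mathbf x'\text{ agree on }\mathbf P]\cdot\big(H(\mathbf x,1)H(\mathbf x',0)-H(\mathbf x,0)H(\mathbf x',1)\big).$$

Since $H$ follows a single tree of splits, $K_{\mathbf P}$ also has a small signed SPN. Once $H$ is certified, $K_{\mathbf P}\equiv0$ implies that $\mathbf P$ is sufficient. A witness could be spurious, because $H$ is not certified on assignments of probability zero. However, a spurious witness exposes a point where $H\ne q$, and so it too enlarges a table.

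**Algorithm 1** Decompilation of an arbitrary SPN

```
Require: an SPN S, an ordering X1,...,Xn, an error bound δ
 (the t-th call of ZeroTest uses η = δ/(t(t+1)))
 1: for i = 1,...,n do
 2:    build f, g and the initial tables
 3:    build H and the functions L_v from the current tables
 4:    if ZeroTest finds a witness against (T1) or (T2) then
 5:       extend it to U by zeros, enlarge a table, and go to 3
 6:    P ← {X1,...,X(i-1)}
 7:    for j = 1,...,i-1 do
 8:       run ZeroTest on K_{P \ {Xj}}
 9:       if it reports "zero" then P ← P \ {Xj}
10:       else, with (x,x') the witness,
11:          if H ≠ q at one of (x,0), (x,1), (x',0), (x',1) then
12:             use that point to enlarge a table, and go to 3
13:    output P as the parent set of Xi, together with Hi ← H
```

We can now state the main result.

**Theorem 2** *Let $\mathcal S$ be any complete and decomposable SPN, with distribution $p$. Fix any ordering of its variables, and let $\rho$ be the conditional rank. Algorithm 1 always halts in time polynomial in $|\mathcal S|$, $\rho$ and $\log(1/\delta)$. With probability at least $1-\delta$, the following all hold.*

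1. *The output graph is a minimal I-map of $p$, consistent with the ordering.*
2. *Each $H_i$ is a signed SPN with $O(n\rho^3)$ edges, and $H_i(\mathbf x,y)=p(X_i=y\mid\mathbf x)$ whenever $p(\mathbf x)>0$.*
3. *If $p$ is positive and is the distribution of a non-redundant BN $\mathcal B$ for which the ordering is topological, then the output is exactly the graph and the CPDs of $\mathcal B$.*

*If $\mathcal S$ is structured, the algorithm can be made deterministic and error-free.*

For common types of CPD, the conditional rank is small however the SPN was obtained.

**Corollary 1** *In case 3 of Theorem 2, suppose that each function $\theta_i(1\mid\cdot)$ is either*

- *a sum of at most $s$ products of univariate functions, or*
- *a function of a linear form $\sum_jw_jx_j$ with integer coefficients and $\sum_j|w_j|<s$.*

*Then $\rho\le s+1$. Hence $\mathcal B$ is recovered from any SPN $\mathcal S$ for its distribution in time polynomial in $|\mathcal S|$, $s$ and $\log(1/\delta)$.*

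The first type includes tables with $s$ rows, decision trees with $s$ leaves [6], polynomials with $s$ monomials, and noisy-OR gates, for which $s=2$. The in-degree plays no role. Theorem 2 also yields a polynomial-time version of the main theorem of [17].

**Corollary 2** *Let $\mathcal S$ be the VErto compilation of a non-redundant BN $\mathcal B$, whose tables may contain zeros. Then $\mathcal B$ can be recovered from $\mathcal S$ alone in deterministic time polynomial in $|\mathcal S|$.*

**Example:** Let $X_1,\dots,X_m$ be independent fair coins. Let $Y=1$ with probability $3/4$ at one hidden assignment $\mathbf a$, and with probability $1/2$ elsewhere. This distribution has SPNs with $O(m)$ nodes. Every $X_j$ is a parent of $Y$, so VErto would create $2^m$ sum nodes for $Y$. On the other hand, $q(\mathbf x,y)=\frac12+\frac{2y-1}{4}[\mathbf x=\mathbf a]$, so $\rho\le2$.

Suppose that $\mathbf z^*$ differs from $\mathbf a$ in at least two of the $X_j$. The first hypothesis is then $H\equiv\frac12$, and (T1) holds. The left side of (T2) is $g/2-f$, which is non-zero only when $\mathbf x=\mathbf a$. ZeroTest therefore returns the hidden assignment, which would take exponentially many trials to find by probing $q$ point by point.

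### 4.3 Discussion and Conclusions

The dependencies encoded by an SPN can be extracted exactly without giving its sum nodes any interpretation. The cost is governed by the conditionals being extracted, and not by the procedure that built the circuit. This removes the need for the training constraints proposed in [17].

Theorem 1 shows why the result takes this form. By (a), the dependence on $\rho$ cannot be dropped unless NP = RP. By (b), it cannot be replaced by the size of decision diagrams for the CPDs. By (c), Corollary 1 needs the ordering even to find the adjacencies of a faithful BN. By (d), removing the randomness would derandomize a general identity test.

Some limitations remain. When $p$ has zeros, $\rho$ also reflects the complexity of the support, so Corollary 1 does not apply. In that case, the minimal I-map returned need not have the fewest edges. Moreover, a learned SPN may satisfy its independencies only approximately, and then its exact I-map can be dense and $\rho$ large. An approximate version of Theorem 2, based on numerical rank, is a natural next step.

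## Supplementary material

We use two published results.

- **Schwartz–Zippel [22].** If the arguments of a non-zero polynomial of degree $d$ are drawn independently and uniformly from a set of $N$ numbers, it vanishes with probability at most $d/N$.
- **Valiant–Vazirani [23].** If a randomized polynomial-time algorithm distinguishes unsatisfiable 3-CNF formulas from those with exactly one satisfying assignment, then NP = RP.

### A Proof of Theorem 1

**(a)** By positivity, the edge $X_j\to X_i$ is present exactly when two assignments to $\mathbf V_{i-1}$ that differ only in $X_j$ give different conditionals. So the problem is in NP.

For hardness, we use the classical encoding of a formula by two read-once programs [11]. Take a 3-CNF formula in which every variable occurs. Introduce a separate copy of the variable for each occurrence, and list the copies clause by clause as $Z_1,\dots,Z_N$. Let $u(\mathbf z)$ indicate that every clause is satisfied by its own copies. Let $e(\mathbf z)$ indicate that all copies of each variable agree. The assignments with $ue=1$ correspond bijectively to the satisfying assignments.

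Add variables $W$ and $Y$, and define

$$\mathcal S(w,\mathbf z,1)=1+wu+e,\qquad \mathcal S(w,\mathbf z,0)=1+2wu+(1-e).$$

The function $wu$ has a constant-width decision diagram in the order $W,Z_1,\dots,Z_N$. The functions $1$, $e$ and $1-e$ have such diagrams in an order that groups the copies of each variable. A diagram that reads every variable becomes an SPN when each decision on $X$ is replaced by $\sum_b\mathbb 1_{X=b}\times(\text{child}_b)$, with the terminal values used as weights. Hence $\mathcal S$ is a positive SPN of polynomial size.

Under the ordering $W,Z_1,\dots,Z_N,Y$, we have

$$p(Y=1\mid w,\mathbf z)=\frac{1+wu+e}{3+3wu}=\frac{1+e}{3}-\frac{wue}{6}.$$

So $W\to Y$ is an edge exactly when the formula is satisfiable.

**(b)** In this construction, $p(w,\mathbf z)\propto1+wu$. The conditional of $Z_k$ given its predecessors is therefore determined by the node reached in the diagram for $wu$, and it has a constant-width diagram.

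If the formula has at most one solution, then $wue$ is zero or the indicator of one assignment, so it has width at most two in every order. Running its diagram alongside that of $e$ gives a constant-width diagram for the conditional of $Y$. Fixing the non-parents does not increase any width. The promise thus holds, and Valiant–Vazirani applies.

**(c)** We hide the separating set of the only missing edge in a complete graph, an idea used for query lower bounds in [16, 26]. Here it must be realized by an explicit small SPN.

*Equations.* Convert a 3-CNF formula into equations $\sum_{k\in E}s_k=t$ in unknowns $s_1,\dots,s_m\in\{0,1\}$, with $1\le t\le|E|\le5$. Complements are introduced by equations $s+\bar s=1$. A clause whose distinct literals have sum $\sigma$ is encoded, using fresh unknowns, by

$$\sigma+y_1+y_2=3,\qquad \bar y_1+y_2+y_3=1.$$

These have no solution for $\sigma=0$, and exactly one for each $\sigma\in\{1,2,3\}$. The number of solutions is therefore preserved.

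*The distribution.* Take *main* variables $A,B,X_1,\dots,X_m$, and write their values as $\pm1$. Consider the following densities with respect to the uniform distribution:

1. $(1+aF)(1+bF)-\frac{|E|-t}{100}\,ab$ for each equation, where $F=\frac1{10}\sum_{k\in E}x_k$;
2. $1+uv/2$ for each pair $\{U,V\}\ne\{A,B\}$ of main variables;
3. $1+v/2$ for each main variable $V$;
4. $(1+a/2)(1+b/2)$.

Each has mean 1, involves at most seven variables, and is positive, since $|F|\le\frac12$.

Add selector bits $\mathbf J=(J_1,\dots,J_\ell)$, with $\ell$ just large enough to assign the listed densities to distinct values $\mathbf j$ of even parity. Give all other values the density 1. Writing $d_{\mathbf j}$ for the assigned density, let $p(\mathbf j,\cdot)\propto\pi_{\mathbf j}d_{\mathbf j}(\cdot)$, for positive weights $\pi_{\mathbf j}$ chosen below.

The distribution $p$ is a mixture of at most $2^{\ell+7}$ product distributions, so it has an SPN with polynomially many edges. In any ordering that starts with $\mathbf J$, every conditional is a decision tree with at most $2^{\ell+6}$ leaves.

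*The intended independencies.* Let $T\subseteq\{1,\dots,m\}$ and $F_T=\frac1{10}\sum_{k\in E\cap T}x_k$. Averaging a density of type 1 over the $x_k$ with $k\notin T$ gives

$$(1+aF_T)(1+bF_T)+\frac{t-|E\cap T|}{100}\,ab.$$

Under this density, the covariance of $A$ and $B$ given $\mathbf X_T$ is $(t-|E\cap T|)/100$. Under all other densities, $A\perp B\mid\mathbf X_T$ for every $T$. Hence $A\perp B\mid\mathbf J,\mathbf X_T$ holds exactly when the indicator vector of $T$ solves the system.

*No other independencies.* Any other statement $U\perp V\mid\mathbf Z$ about two single variables requires the $2\times2$ matrices $p(U,V,\mathbf z)$ to be singular. Before normalization, their determinants are quadratic forms in $\pi$. At least one of these forms is non-zero, as the following non-negative choices of $\pi$ show.

- If $U,V$ are main variables and $\{U,V\}\ne\{A,B\}$, put all weight on $1+uv/2$.
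- If both are selector bits, put equal weight on two values that differ in exactly these bits. Given any $\mathbf z$ of positive probability, both values remain possible, so $U$ and $V$ are dependent.
- If $U=J_k$ and $V$ is a main variable, put equal weight on the value carrying $1+v/2$ and on the value obtained from it by flipping bit $k$. The latter has density 1.
- If $\{U,V\}=\{A,B\}$ and some $J_k\notin\mathbf Z$, do the same with the density of type 4. The covariance of $A$ and $B$ is then $\frac18-\frac1{16}\ne0$.

In the first, third and fourth cases, $U$ and $V$ are dependent and $\mathbf Z$ is independent of the pair, so the statement fails.

Let $n$ be the total number of variables, and draw the $\pi_{\mathbf j}$ independently and uniformly from $\{1,\dots,2^{3n}\}$. There are at most $n^22^n$ statements. By Schwartz–Zippel, all these other statements fail, except with probability at most $2n^24^{-n}$. Assume that they do, and recall that independence between two sets implies independence between their members.

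If the formula is unsatisfiable, $p$ has no conditional independencies and is faithful to a complete graph starting with $\mathbf J$. If the system has a unique solution $T$, the only independence is $A\perp B\mid\mathbf J,\mathbf X_T$. Then $p$ is faithful to the complete graph on the ordering $\mathbf J,\mathbf X_T,A,B,\dots$ with the edge $A\to B$ deleted. Both BNs have polynomial size, and they differ in whether $A$ and $B$ are adjacent. Valiant–Vazirani gives the claim.

**(d)** We remove signs by adding a uniform term, in the manner of [13]. For each node $v$ of a signed SPN $F$, we build non-negative SPNs $v^+$ and $v^-$ with the same scope, such that $v^+-v^-=v$ and $v^++v^-$ is constant.

- For $v=\mathbb 1_{X=b}$, take $v^-=\frac12\mathbb 1_{X=1-b}$ and $v^+=v+v^-$.
- For $v=\sum_uw_uu$, take $v^\pm=\sum_{w_u\ge0}w_uu^\pm+\sum_{w_u<0}|w_u|u^\mp$.
- For $v=u_1u_2$, take $v^\pm=u_1^+u_2^\pm+u_1^-u_2^\mp$.

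Add a last variable $Y$, and put $\mathcal S(\mathbf z,1)=1+F^+(\mathbf z)$ and $\mathcal S(\mathbf z,0)=1+F^-(\mathbf z)$. The minimal I-map is empty exactly when $F$ is constant, and the distribution is uniform when $F\equiv0$. Thus $F\equiv0$ exactly when $F(\mathbf 0)=0$ and the supposed algorithm returns the empty graph within its polynomial time bound. ∎

### B Proof of Proposition 4.1

Let $F$ have $m$ variables, and replace its indicators by indeterminates $\lambda_{X,b}$. Expanding $F$ gives one term per induced tree, that is, per way of selecting one child at each visited sum and both children at each visited product. By completeness and decomposability, such a tree contains one indicator per variable and repeats no edge. The resulting polynomial is therefore

$$\widehat F(\lambda)=\sum_{\mathbf x}F(\mathbf x)\prod_j\lambda_{X_j,x_j}.$$

At every node there are at most $2^{|F|}$ induced trees, and the product of all weight denominators is a common denominator of their coefficients. Evaluation at integers of polynomial bit length thus takes polynomial time.

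Evaluate $\widehat F$ at random integers from $\{1,\dots,N\}$, where $N$ is the least power of two with $N\ge m/\eta$. Report "zero" if the value is 0. By Schwartz–Zippel, this errs with probability at most $\eta$. Otherwise, note that $\widehat F$ is a linear form in each pair $(\lambda_{X,0},\lambda_{X,1})$. Replacing this pair by one of $(1,0)$ and $(0,1)$ therefore keeps the value non-zero. Doing so for each variable in turn gives a witness.

Now let $F$ be structured, and fix a partial assignment. For nodes $u,v$ with equal scope, let $\langle u,v\rangle$ be the sum of $uv$ over the assignments to that scope consistent with the partial assignment. If either node is a sum, this quantity expands linearly. Otherwise both nodes are leaves, or both are products with the same split, in which case it factorizes. All these numbers can thus be computed in polynomial time. The partial assignment extends to a witness exactly when $\langle root,root\rangle>0$. Fixing the variables one at a time gives a deterministic test. ∎

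### C Proof of Proposition 4.2

Find a split $(\mathbf B,\mathbf C)$ at which (2) fails. Put $\mathbf A=\mathbf B\cup\mathbf C$, and let $\mathbf b,\mathbf c$ be the restrictions of the assignment to $\mathbf B,\mathbf C$. Multiply both sides of (2) on the right by the invertible matrix $M_{\mathbf A}$. Since $\varphi_{\mathbf A}(\mathbf a)M_{\mathbf A}=q(\mathbf a,Col_{\mathbf A})$ for every $\mathbf a$, some $\mathbf e\in Col_{\mathbf A}$ satisfies

$$q(\mathbf b,\mathbf c,\mathbf e)\ne\sum_{\mathbf r,\mathbf s}\varphi_{\mathbf B}(\mathbf b)_{\mathbf r}\,\varphi_{\mathbf C}(\mathbf c)_{\mathbf s}\,q(\mathbf r,\mathbf s,\mathbf e).$$

Consequently, at least one of the following equations fails:

$$q(\mathbf b,\mathbf c,\mathbf e)=\sum_{\mathbf r}\varphi_{\mathbf B}(\mathbf b)_{\mathbf r}\,q(\mathbf r,\mathbf c,\mathbf e),$$

$$q(\mathbf r,\mathbf c,\mathbf e)=\sum_{\mathbf s}\varphi_{\mathbf C}(\mathbf c)_{\mathbf s}\,q(\mathbf r,\mathbf s,\mathbf e)\qquad(\mathbf r\in Row_{\mathbf B}).$$

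Checking them gives a region $\mathbf D\in\{\mathbf B,\mathbf C\}$, an assignment $\mathbf d$ to $\mathbf D$, and an assignment $\mathbf k$ to $\mathbf U\setminus\mathbf D$, such that

$$\Delta=q(\mathbf d,\mathbf k)-q(\mathbf d,Col_{\mathbf D})\,M_{\mathbf D}^{-1}\,q(Row_{\mathbf D},\mathbf k)\ne0.$$

Append $\mathbf d$ to $Row_{\mathbf D}$ and $\mathbf k$ to $Col_{\mathbf D}$. By the Schur complement formula, the new table has determinant $\Delta\det M_{\mathbf D}\ne0$.

The procedure uses polynomially many evaluations of $q$, and rational linear algebra on matrices of order at most $\rho_i$. ∎

### D Proof of Proposition 4.3

Write $g_v$ for the function computed at node $v$ of $g$.

**(a)** Let $\mathbf z$ be regular. Induction on $|\mathbf A|$, using (2) at the chosen splits, gives $h_{\mathbf A}(\mathbf z)=\varphi_{\mathbf A}(\mathbf z)$ for every region. Hence $H(\mathbf z)=q(\mathbf z)$, and (T1) at $\mathbf z$ is just (2).

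Next, we claim that every node $v$ with scope $\mathbf A$ satisfies

$$L_v(\mathbf z)=g_v(\mathbf z)\,\varphi_{\mathbf A}(\mathbf z).$$

This holds at leaves by definition. It passes through sums because their children have the same scope. At a product of $u$ and $u'$, bilinearity and (2) give

$$L_v(\mathbf z)=g_u(\mathbf z)\,g_{u'}(\mathbf z)\,\mu_{\mathbf B,\mathbf C}\big(\varphi_{\mathbf B}(\mathbf z),\varphi_{\mathbf C}(\mathbf z)\big)=g_v(\mathbf z)\,\varphi_{\mathbf A}(\mathbf z).$$

At the root, $q(\mathbf z^*)L_{root}(\mathbf z)=g(\mathbf z)q(\mathbf z)=f(\mathbf z)$, which is (T2) at $\mathbf z$.

**(b)** Repeat the induction over nodes, with $h$ in place of $\varphi$ and (T1) in place of (2). It gives $L_v=g_vh_{\mathbf A}$ at every assignment. Then (T2) says that $gH=f=gq$. Finally, $g(\mathbf x,y)>0$ whenever $p(\mathbf x)>0$. ∎

### E Proof of Theorem 2

Fix an iteration $i$, and call each execution starting at line 3 a *pass*. The initial assignment $\mathbf z^*$ is found deterministically, by the rounding in Section B applied to $f$ with all indicators set to 1.

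**Number of passes.** By Proposition 4.3(a), the assignments used in lines 5 and 12 are irregular. This is true even if an earlier call of ZeroTest has erred. By Proposition 4.2, every pass except the last enlarges a table. There are at most $|\mathcal S|$ regions, and each table is an invertible submatrix of a matrix of rank at most $\rho_i$. So there are at most $|\mathcal S|\rho_i$ passes.

**Cost of a pass.** A pass makes $O(|\mathcal S|\rho_i)$ calls of ZeroTest. Each application of a map $\mu_{\mathbf B,\mathbf C}$ adds $O(\rho_i^3)$ edges. Its products join the disjoint scopes $\mathbf B$ and $\mathbf C$, and its sums combine nodes of scope $\mathbf B\cup\mathbf C$. The expressions in (T1) and (T2) are therefore signed SPNs with $O(|\mathcal S|\rho_i^3)$ edges. The chosen splits below $\mathbf U$ form a binary tree with $i$ leaves, so $H$ has $O(n\rho_i^3)$ edges.

To build $K_{\mathbf P}$, consider for each region $\mathbf A$ of this tree the vector

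$$N_{\mathbf A}(\mathbf z,\mathbf z')=[\mathbf z,\mathbf z'\text{ agree on }\mathbf A\cap\mathbf P]\;h_{\mathbf A}(\mathbf z)\otimes h_{\mathbf A}(\mathbf z').$$

If $\mathbf A$ is a singleton, each coordinate is a weighted sum of four products of indicators. If $\mathbf A$ has the chosen split $(\mathbf B,\mathbf C)$, each coordinate is a linear combination of products of a coordinate of $N_{\mathbf B}$ and a coordinate of $N_{\mathbf C}$. Thus $q(\mathbf z^*)^2N_{\mathbf U}$ is a structured signed SPN with $O(n\rho_i^6)$ edges. Fixing the two copies of $X_i$ to $(1,0)$ and to $(0,1)$, and subtracting, gives $K_{\mathbf P}$.

Values of $q$ have bit length polynomial in $|\mathcal S|$. By Cramer's rule, the coordinates of each $\varphi_{\mathbf A}(\mathbf a)$ have bit length polynomial in $|\mathcal S|$ and $\rho_i$, and so do all the weights above. They are recomputed from values of $q$ in each pass, so their lengths do not accumulate. Proposition 4.1 now gives the time bound.

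**Correctness.** Whatever the history, the $t$-th call of ZeroTest errs with probability at most $\delta/(t(t+1))$. These bounds sum to $\delta$. Assume that no call errs, and consider the last pass of iteration $i$. Both (T1) and (T2) hold identically, so Proposition 4.3(b) gives claim 2.

If $\mathbf x,\mathbf x'$ have positive probability and agree on a set $\mathbf Q$, then claim 2 gives

$$K_{\mathbf Q}(\mathbf x,\mathbf x')=p(X_i=1\mid\mathbf x)-p(X_i=1\mid\mathbf x').$$

So $K_{\mathbf Q}\equiv0$ implies that $\mathbf Q$ is sufficient. The set $\mathbf P$ starts as the sufficient set $\mathbf V_{i-1}$, and it therefore stays sufficient throughout the pass.

Suppose that $X_j$ is kept. The pass did not restart, so $H=q$ at the four points in line 11, and the witness satisfies

$$q(\mathbf x,1)\,q(\mathbf x',0)\ne q(\mathbf x,0)\,q(\mathbf x',1).$$

Both sides would vanish if $p(\mathbf x)=0$ or $p(\mathbf x')=0$. Hence both assignments have positive probability, and their conditionals differ. They agree on the current set $\mathbf P\setminus\{X_j\}$, which contains the final parent set with $X_j$ removed. So $X_j$ cannot be deleted from the final set. This proves claim 1.

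In case 3, we have $q_i(\mathbf x,y)=\theta_i(y\mid\mathbf x)$ everywhere. By positivity and non-redundancy, the unique minimal sufficient set is the parent set in $\mathcal B$. Claim 2 then gives $H_i=\theta_i$.

Finally, suppose that $\mathcal S$ is structured. Its scopes form a binary tree, and so do their non-empty intersections with $\mathbf U$. The SPNs in (T1) and (T2) all follow this tree, and $K_{\mathbf P}$ is always structured. Every call can then use the deterministic test. ∎

### F Proofs of the corollaries

**Corollary 1.** By positivity,

$$q_i(\mathbf x,y)=[y=0]+(2y-1)\,\theta_i(1\mid\mathbf x).$$

A product of univariate functions has rank at most 1 across every partition of the variables. So a CPD of the first type has rank at most $s$. For the second type, a row of the matrix is determined by the part of the linear form on the row variables. This part takes at most $1+\sum_j|w_j|\le s$ values, so the rank is again at most $s$.

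Multiplication by $2y-1$ only repeats rows or columns with a sign, and the term $[y=0]$ adds at most 1 to the rank. ∎

**Corollary 2.** Read the elimination forest from $\mathcal S$, and order the variables with ancestors first. This ordering is topological for $\mathcal B$, because the parents of $X_j$ are arguments of $\tau_j$. Bracket the products in (1) in the same way for all entries of a factor, so that the SPN is structured.

For each $i$, form $\mathcal S^{(i)}$ by setting both weights to $\frac12$ at every sum node that does not represent $X_i$. Its distribution is $2^{-(n-1)}\theta_i(x_i\mid\cdot)$. All assignments to $\mathbf V_{i-1}$ now have positive probability, and $q_i=\theta_i$ everywhere. By Section E and non-redundancy, iteration $i$ of Algorithm 1 on $\mathcal S^{(i)}$ deterministically returns the parents and the CPD of $X_i$ in $\mathcal B$. Its cost is polynomial in $|\mathcal S|$ and $\rho_i$, so it remains to bound $\rho_i$.

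The function $q_i$ depends only on $X_i$ and its ancestors in the forest. Across a scope that is a union of whole trees, it therefore has rank 1. Any other scope $\mathbf A$ consists of the subtrees of some children of one variable $X_j$, possibly together with $X_j$.

If $X_i$ lies in none of these subtrees, then $X_j$ is the only variable of $\mathbf A$ on which $q_i$ can depend, so the rank is at most 2. Otherwise, $q_i$ depends on the variables outside $\mathbf A$ only through the sum node for $X_j$ that they select and, if $X_j\notin\mathbf A$, through the value of $X_j$. The matrix then has at most $2|\mathcal S|$ distinct columns. Hence $\rho_i\le2|\mathcal S|$. ∎
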